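# Blind Deconvolution and Demixing with a Shared Code: Constant Noise Amplification at the Optimal Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $S$ sources share one random code, blind deconvolution and demixing reduces to the recovery of a rank-$S$ matrix. The known guarantee, due to Weitzner and Giryes, amplifies the noise by a polynomial in the dimensions and does not benefit from additional receivers. This work presents a polynomial-time iteration that amplifies adversarial noise by an absolute constant, for every rank, noise level and condition number. With signal dimension $N$, kernel dimension $K$, bounded coherence and $R\le S$ cooperating receivers, it needs $L\gtrsim K(S+\log L)+NS/R$ samples per receiver. We show that each term is necessary in the worst case for any method that is stable in this sense. For a single receiver, we also prove that nuclear norm minimization succeeds at this rate.

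## I. Introduction

Consider $S$ sources that transmit at the same time over unknown channels. Receiver $r$ observes a noisy version of
$$y_r=\sum_{s\in[S]}x_s\circledast w_{rs}\in\mathbb C^L,\tag{1}$$
and neither the signals $x_s$ nor the kernels $w_{rs}$ are known. Ahmed *et al.* [1] placed the signals in a random subspace of dimension $N$ and the kernels in a fixed subspace of dimension $K$, and solved the case $S=1$ by nuclear norm minimization. This was extended to many sources with independent codes in [2], [3], and to many receivers in [4].

Weitzner and Giryes [5] let all sources share one code, so that each receiver measures a single rank-$S$ matrix $X_0$. Their main theorem assumes
$$L\gtrsim_\omega S\big(K\mu^2\log(K\mu^2)+N\mu_H^2\big)\log^3L,\tag{2}$$
where $\mu,\mu_H$ are coherence parameters. For noise of norm at most $\tau$, it states that with probability $1-O(L^{-\omega})$ the nuclear norm minimizer obeys
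$$\|\hat X-X_0\|_F\lesssim_\omega\tau\sqrt{S\max\{1,SK\mu^2N/L\}\log^3L}.\tag{3}$$
They also asked whether several receivers can exploit the shared subspace to provably lower the sample complexity. We know of no later improvement of (2) or (3) for $S>1$.

More is known for $S=1$. Krahmer and Stöger [6] showed that a feasible matrix with no larger nuclear norm than $X_0$ may lie at distance of order $\tau\sqrt{KN/L}$ from it. Kostin *et al.* [7] avoided this factor at the price of a square-root dependence on $\tau$. For random noise, near-optimal errors were obtained in [8], [9], with extra logarithmic factors in the sample complexity.

Among related models, incoherence has been imposed convexly in column-wise sketching [10]. In noiseless matrix completion, the superfluous logarithms were recently removed [11]–[13].

**Contribution.** We improve the theorem of [5] as follows.

1. We replace the right-hand side of (3) by $24\tau$, using a sequence of semidefinite programs (Th. 1). One draw of the code serves all incoherent kernels at once.
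2. We remove the multiplicative logarithms from (2). When $R\le S$ receivers cooperate, we also divide the term $SN\mu_H^2$ by $R$. This answers the question above.
3. For the original program of [5], we prove the same single-receiver rate and reduce (3) by a factor of $\sqrt{S\log^3L}$ (Th. 3).
4. We prove a matching lower bound on the sample complexity (Th. 4).

The main new ingredient is an isometry property that holds over all incoherent column spaces with no logarithmic loss.

**Notations.** We write $[S]=\{1,\dots,S\}$ and $\langle X,Y\rangle=\operatorname{Tr}(X^*Y)$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A standard Gaussian matrix has independent $\mathcal{CN}(0,1)$ entries. The symbol $\lesssim$ hides an absolute constant, unless a subscript indicates a dependence.

## II. The problem setup

We process a group of $R$ receivers, where $1\le R\le S\le N$ and $L\ge3$. The case $R=1$ is the setting of the theorem in [5].

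Let $x_s=C\bar m_s$ and $w_{rs}=Bh_{rs}$. Here $B\in\mathbb C^{L\times K}$ is deterministic with orthonormal columns, and $\sqrt L\,C\in\mathbb C^{L\times N}$ is standard Gaussian. Let $F$ be the unitary DFT matrix, and denote the $l$th rows of $FB$ and $\sqrt LFC$ by $b_l^*$ and $c_l^T$. Then $\sum_lb_lb_l^*=I_K$, the $c_l$ are independent standard Gaussian vectors, and
$$(Fy_r)_l=\sum_s b_l^*h_{rs}m_s^*c_l .$$

Let $M=[m_1,\dots,m_S]$, and let $H\in\mathbb C^{RK\times S}$ stack the $R$ matrices $[h_{r1},\dots,h_{rS}]$. Set $X_0=HM^*$ and $B_l=I_R\otimes b_l$. The data of the group in the Fourier domain are
$$\hat y=\mathcal A(X_0)+e,\qquad \mathcal A(X)=(B_l^*Xc_l)_{l\in[L]}\in\mathbb C^{RL},\tag{4}$$
where $e$ is the noise. The adjoint is $\mathcal A^*(z)=\sum_lB_lz_lc_l^*$.

As usual, $\mu^2=\frac LK\max_l\|b_l\|_2^2$. Given $\mu_H\ge1$, we call $X_0$ *incoherent* if an orthonormal basis $U$ of its column space satisfies
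$$\max_l\|B_l^*U\|^2\le\frac{S\mu_H^2}{RL}.\tag{5}$$
For $R=1$, this follows from $L\max_{l,s}|b_l^*u_s|^2\le\mu_H^2$, the bound on the left singular vectors used in the proofs of [5]. We denote by $\mathcal X_M$ the set of incoherent matrices $HM^*$ with a given $M$, and abbreviate
$$\beta=\frac{K\mu^2}{L},\qquad \nu=\min\Big\{\frac{S\mu_H^2}{RL},\,\beta\Big\}.$$
Since $\|B_l\|^2\le\beta$, condition (5) gives $\|B_l^*U\|^2\le\nu$. Note that $1/L\le\nu\le\beta\le1$.

## III. Joint deconvolution and demixing by incoherent projections

The method of [5] first recovers $X_0$ and then factors it into signals and kernels. Like their theorem, our results concern the first stage.

### A. Matrix recovery

For $R=1$, the estimate $\hat X$ of [5] solves
$$\min_X\|X\|_*\quad\text{s.t.}\quad\|\mathcal A(X)-\hat y\|_2\le\tau.\tag{6}$$

Our iteration is a variant of singular value projection [14]. We relax the set of rank-$S$ projections to a Fantope (see, e.g., [15]) and add incoherence as a convex constraint:
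$$\mathcal P=\{P\in\mathbb C^{RK\times RK}:\ 0\preceq P\preceq I,\ \operatorname{Tr}P\le S,\ B_l^*PB_l\preceq\nu I_R\ \ \forall l\}.$$
Starting from $Z_0=0$, we compute
$$Y_t=Z_t+\mathcal A^*\big(\hat y-\mathcal A(Z_t)\big),\qquad Z_{t+1}=P_tY_t,\tag{7}$$
where $P_t\in\mathcal P$ maximizes $\operatorname{Tr}(PY_tY_t^*)$ over $\mathcal P$ up to an additive tolerance $\gamma^2$, with $\gamma\ge0$. Finding $P_t$ is a semidefinite program of polynomial size. The iteration uses $S$ and $\nu$, but not the noise level.

### B. Matrix recovery guarantees

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds. Let $\omega\ge1$, fix $M$, and assume that*
$$L\ge C_0\Big(K\mu^2(S+\omega\log L)+\frac{S}{R}N\mu_H^2\Big).\tag{8}$$
*Then with probability at least $1-2L^{-\omega}$, simultaneously for all $X_0\in\mathcal X_M$, all $e$ and all $t$,*
$$\|Z_t-X_0\|_F\le2^{1-t}\|X_0\|_F+24\min\big\{\|e\|_2,\ \sqrt S\,\|\mathcal A^*(e)\|\big\}+4\gamma.\tag{9}$$

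Both the kernels and the noise may therefore be chosen after the code is drawn. The second entry of the minimum handles random noise.

**Corollary 2.** *Assume (8), and let $e$ be independent of $C$ with i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries. With probability at least $1-2L^{-\omega}$, the middle term of (9) is $\lesssim\sigma\sqrt{S(RK+N+\omega\log L)}$.*

Next we return to the original program.

**Theorem 3.** *Let $R=1$, fix an incoherent $X_0=HM^*$, and assume (8). With probability at least $1-3L^{-\omega}$, whenever $\|e\|_2\le\tau$, every minimizer of (6) satisfies*
$$\|\hat X-X_0\|_F\lesssim\tau\sqrt{\max\{1,SK\mu^2N/L\}}.$$

Finally, no term of (8) can be reduced in general.

**Theorem 4.** *Let $n,q$ be positive integers with $Kn\le L$ and $q\lceil S/R\rceil\le K$, and set $\mu_H^2=2RL/(Sqn)$. There is a matrix $B$ with $\mu^2=L/(Kn)$ for which the following holds.*

*Let $\kappa\ge1$ and $0<p\le1/2$, and let $f(\hat y,C,\tau)$ be a measurable estimator. Suppose that for each fixed $M$, with probability at least $1-p$, we have $\|f-X_0\|_F\le\kappa\tau$ for all $X_0\in\mathcal X_M$, all $\tau\ge0$ and all $\|e\|_2\le\tau$. Then*
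$$L\ge\max\Big\{K\mu^2S,\ \ K\mu^2\frac{\log(K/(2p))}{\log(2\kappa^2)},\ \ \frac{S}{2R}N\mu_H^2\Big\}.$$

For constant $\kappa$ and $p$ of order $L^{-\omega}$, this matches (8). Table I compares the guarantees. For example, take $K=S=\sqrt N$ and bounded coherence. Then (2) asks for order $N^{3/2}\log^3N$ samples per receiver, while (8) with $R=S$ asks for order $N$.

**Table I.** Guarantees for adversarial noise, with bounded coherence and constants omitted.

| Method | Rank | Samples per receiver | Error |
|---|---|---|---|
| (6), in [7], for $\tau\le\Vert X_0\Vert_F$ | $1$ | $(K\log K+N)\log^3L$ | $\sqrt{\tau\Vert X_0\Vert_F}$, up to logarithms |
| (6), in [5] | $S$ | $S(K\log K+N)\log^3L$ | $\tau\sqrt{S(1+SKN/L)\log^3L}$ |
| (6), in Th. 3 | $S$ | $K(S+\log L)+SN$ | $\tau\sqrt{1+SKN/L}$ |
| (7), in Th. 1 | $S$ | $K(S+\log L)+SN/R$ | $\tau$ |

## IV. Proof of the main theorem

We first show that a local isometry property suffices for (9), and then establish this property. The standard facts (G1)–(G5) used below are stated in App. A.

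### A. Preliminary definitions

Let $\lambda=\omega\log L\ge1$. Condition (8) and $\nu\le\beta$ imply
$$\beta(S+\lambda)+\nu(N+\lambda)\le2/C_0.\tag{10}$$
Also $\log K\le\lambda$. Fix $V\in\mathbb C^{N\times S}$ with orthonormal columns whose range contains that of $M$. Every $X_0\in\mathcal X_M$ satisfies $X_0=X_0VV^*$ and $UU^*\in\mathcal P$.

**Definition 5 (Error set).** Let
$$\mathcal K=\{\Theta V^*+P^{1/2}E:\ \|\Theta\|_F\le1,\ P\in\mathcal P,\ \|E\|_F\le1\}\subset\mathbb C^{RK\times N},$$
and
$$\|W\|_{\mathcal K}=\max_{X\in\mathcal K}|\langle X,W\rangle|=\|WV\|_F+\max_{P\in\mathcal P}\|P^{1/2}W\|_F .$$

Elements of $\mathcal K$ have Frobenius norm at most $2$, and $\|W\|_{\mathcal K}\le2\sqrt S\|W\|$.

**Local Isometry Property (LIP).** Let $\mathcal D=\mathcal A^*\mathcal A-I$. We say that $\mathcal A$ has the LIP if
$$|\langle X,\mathcal D(X')\rangle|\le\tfrac14\qquad\text{for all }X,X'\in\mathcal K.\tag{11}$$
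The corresponding property in [5] concerns one tangent space. The set $\mathcal K$ covers the tangent spaces at all points of $\mathcal X_M$.

### B. Sufficient conditions for recovery

The first lemma analyzes one projection step.

**Lemma 6.** *Let $X_0\in\mathcal X_M$ and $Y=X_0+W$. If $P\in\mathcal P$ maximizes $\operatorname{Tr}(PYY^*)$ up to $\gamma^2$, then $PY-X_0\in(2\|W\|_{\mathcal K}+\gamma)\mathcal K$.*

*Proof.* Let $\eta_1=\|WV\|_F$ and $\eta_2=\max_{P'\in\mathcal P}\|P'^{1/2}W\|_F$. Comparing $P$ with $UU^*$ gives
$$\operatorname{Tr}(PYY^*)+\gamma^2\ge\|X_0+UU^*W\|_F^2\ge\|X_0\|_F^2+2\operatorname{Re}\langle X_0,W\rangle .$$
On the other hand,
$$\operatorname{Tr}(PYY^*)\le\langle X_0,PX_0\rangle+2\operatorname{Re}\langle PX_0,W\rangle+\eta_2^2 .$$
Set $x=\|(I-P)X_0\|_F$. Using $(I-P)^2\preceq I-P$ and $X_0=X_0VV^*$, we obtain
$$x^2\le\langle X_0,(I-P)X_0\rangle\le2|\langle(I-P)X_0,W\rangle|+\eta_2^2+\gamma^2\le2x\eta_1+\eta_2^2+\gamma^2 .$$
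Hence $x\le2\eta_1+\eta_2+\gamma$. The claim follows from
$$PY-X_0=-\big((I-P)X_0V\big)V^*+P^{1/2}\big(P^{1/2}W\big).\qquad\blacksquare$$

**Lemma 7.** *If $\mathcal A$ has the LIP, then (9) holds for all $X_0\in\mathcal X_M$, $e$ and $t$.*

*Proof.* Let $\eta=\|\mathcal A^*(e)\|_{\mathcal K}$ and $r_t=2^{-t}\|X_0\|_F+4\eta+2\gamma$. We show by induction that $Z_t-X_0\in r_t\mathcal K$. This holds for $t=0$ because $X_0=X_0VV^*$.

By (4) and (7),
$$Y_t-X_0=-\mathcal D(Z_t-X_0)+\mathcal A^*(e).$$
The induction hypothesis and (11) give $\|Y_t-X_0\|_{\mathcal K}\le r_t/4+\eta$. Lemma 6 completes the step, since $r_t/2+2\eta+\gamma=r_{t+1}$. Thus $\|Z_t-X_0\|_F\le2r_t$.

Finally, (11) gives $\|\mathcal A(X)\|_2\le3$ on $\mathcal K$, so $\eta\le3\|e\|_2$. Also $\eta\le2\sqrt S\|\mathcal A^*(e)\|$. ∎

### C. Local Isometry Property

**Theorem 8.** *Under (8), $\mathcal A$ has the LIP with probability at least $1-2L^{-\omega}$.*

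We need three lemmas, which are proven in App. B. The first reduces $\mathcal K$ to matrices of small rank. Define
$$\mathcal U_k=\{T\in\mathbb C^{RK\times k}:\ \|T\|\le1,\ \|B_l^*T\|^2\le\nu\ \ \forall l\},$$
$$\mathcal S_k=\{\Theta V^*+TE^*:\ \|\Theta\|_F\le1,\ T\in\mathcal U_k,\ E\in\mathbb C^{N\times k},\ \|E\|_F\le1\}.$$
The sets $\mathcal S_k$ are compact and increase with $k$.

**Lemma 9.** *For $k_0=\lceil S+\log L\rceil$ and an absolute constant $C_1\ge1$, we have $\mathcal K\subset C_1\operatorname{conv}(\mathcal S_{k_0})$.*

The second lemma treats a fixed row space. For $\Xi=[\xi_1,\dots,\xi_L]\in\mathbb C^{d\times L}$ and $\Phi\in\mathbb C^{RK\times d}$, let $\mathcal A_\Xi(\Phi)=(B_l^*\Phi\xi_l)_l$. This map acts identically on the $R$ row blocks of $\Phi$. Vectorizing one block gives
$$\|\mathcal A_\Xi^*\mathcal A_\Xi-I\|=\Big\|\sum_lb_lb_l^*\otimes(\bar\xi_l\bar\xi_l^{\,*}-I_d)\Big\|.\tag{12}$$

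**Lemma 10.** *Let $\Xi$ be standard Gaussian, $v\ge1$ and $x=\beta(d+\log K+v)$. With probability at least $1-\exp(-v)$, the norm in (12) is $\lesssim\sqrt x+x$.*

The failure probability here is too large for a union bound over row spaces. We show instead that, on every row space from a net, a small perturbation of the code satisfies the conclusion of Lemma 10. The perturbation is built block by block, in the spirit of the sequential couplings behind Talagrand's transportation inequality [16].

**Lemma 11.** *Let $k=2^{J+1}-1$, and let $\mathcal N_0,\dots,\mathcal N_J$ be finite sets with $\log|\mathcal N_j|\le2^j\alpha$. For each $\pi\in\mathcal N_0\times\dots\times\mathcal N_J$, let $Q_\pi=[V,Q_0,\dots,Q_J]$ be a deterministic matrix with orthonormal columns, where $Q_j$ has $2^j$ columns and depends only on $\pi_0,\dots,\pi_j$.*

*Let $G$ be standard Gaussian with $L$ columns, and let $\mathcal E\subset\mathbb C^{(S+k)\times L}$ be a closed set of Gaussian measure at least $1-L^{-\omega}/(k+1)$. Then with probability at least $1-2L^{-\omega}$, every $\pi$ admits a decomposition*
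$$Q_\pi^*G=\Xi+D,\qquad\Xi\in\mathcal E,$$
*in which the first $S$ rows of $D$ vanish and the row block $D_j$ corresponding to $Q_j$ satisfies $\|D_j\|_F^2\le2^j(2\alpha+\lambda)$.*

The perturbation is smallest on the first blocks, which will carry the largest singular values. This is what avoids a loss in the rank.

*Proof of Th. 8.* Set $\epsilon=1/(432C_1^2)$ and $\alpha=2N\log(3/\epsilon)$. Let $k=2^{J+1}-1$ be the smallest number of this form with $k\ge2k_0$, so that $k\lesssim S+\lambda$. Define
$$\mathcal E=\{\Xi\in\mathbb C^{(S+k)\times L}:\ \|\mathcal A_\Xi^*\mathcal A_\Xi-I\|\le\epsilon\}.$$
Take $C_0$ large enough. By (10) and Lemma 10 with $v=\lambda+\log(k+1)$, the set $\mathcal E$ has the measure required in Lemma 11. By (10) we also have
$$\nu\rho\le\epsilon^2,\qquad\text{where }\rho=2\alpha+\lambda.\tag{13}$$

*Step 1: the nets.* Let $\mathcal N_j$ be an $\epsilon$-net, in the operator norm, inside the operator norm unit ball of $\mathbb C^{N\times2^j}$. By (G4) we may take $\log|\mathcal N_j|\le2^j\alpha$.

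Regard $\mathbb C^N$ as a subspace of $\mathbb C^{N+k}$, and extend each $c_l$ by $k$ independent Gaussian entries. This changes no measurement. Let $G=[c_1,\dots,c_L]$.

For each $\pi$, choose $Q_0,\dots,Q_J$ successively by Gram–Schmidt, so that the range of $[V,Q_0,\dots,Q_j]$ contains the ranges of $\pi_0,\dots,\pi_j$. If fewer than $2^j$ new vectors are needed, complete $Q_j$ by a rule that depends only on $\pi_0,\dots,\pi_j$. From now on we work on the event of Lemma 11.

*Step 2: approximation.* Let $X=\Theta V^*+TE^*\in\mathcal S_k$. The set $\mathcal U_k$ is invariant under right multiplication by unitary matrices. By the SVD, we may therefore assume that $E=O\Sigma$, where $\|O\|\le1$ and $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_k\ge0)$ with $\sum_i\sigma_i^2\le1$.

Split $O=[O_0,\dots,O_J]$, where $O_j$ contains columns $2^j,\dots,2^{j+1}-1$. Choose $\pi_j\in\mathcal N_j$ with $\|O_j-\pi_j\|\le\epsilon$, and set
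$$O'=[\pi_0,\dots,\pi_J],\qquad X'=\Theta V^*+T\Sigma O'^*.$$
Summing over the blocks gives $\|O'\Sigma\|_F\le1$ and $\|(O-O')\Sigma\|_F\le\epsilon$. Hence
$$\|X'\|_F\le2,\qquad X-X'\in\epsilon\mathcal S_k,\qquad\|X-X'\|_F\le\epsilon.\tag{14}$$

*Step 3: isometry at $X'$.* Let $\Phi=X'Q_\pi$. By construction $X'=\Phi Q_\pi^*$, so $\|\Phi\|_F=\|X'\|_F$. Write $Q_\pi^*G=\Xi+D$ as in Lemma 11, and let $d_l$ be the columns of $D$. Since $V^*Q_\pi D=0$,
$$B_l^*X'c_l=B_l^*\Phi\xi_l+B_l^*T\,\Sigma O'^*Q_\pi d_l .$$
We have $\pi_j^*Q_i=0$ for $i>j$. Thus $\|\pi_j^*Q_\pi D\|_F^2\le\sum_{i\le j}\|D_i\|_F^2\le2^{j+1}\rho$. Monotonicity of the $\sigma_i$ gives
$$\sum_{j=0}^J2^j\sigma_{2^j}^2\le\sigma_1^2+2\sum_{j=1}^J\ \sum_{2^{j-1}<i\le2^j}\sigma_i^2\le2 .$$
Using $T\in\mathcal U_k$ and (13), we get
$$\sum_l\|B_l^*T\Sigma O'^*Q_\pi d_l\|_2^2\le\nu\sum_{j=0}^J\sigma_{2^j}^2\|\pi_j^*Q_\pi D\|_F^2\le4\nu\rho\le4\epsilon^2 .$$
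Since $\Xi\in\mathcal E$, the norm $\|\mathcal A_\Xi(\Phi)\|_2$ is within $\epsilon\|\Phi\|_F\le2\epsilon$ of $\|\Phi\|_F$. Therefore
$$\big|\,\|\mathcal A(X')\|_2-\|X'\|_F\big|\le4\epsilon.\tag{15}$$

*Step 4: removing the net.* Let $\Lambda=\max_{X\in\mathcal S_k}\|\mathcal A(X)\|_2$. By (14) and (15), $\Lambda\le2+4\epsilon+\epsilon\Lambda$, so $\Lambda\le4$. Using them again gives $|\,\|\mathcal A(X)\|_2-\|X\|_F|\le9\epsilon$. Multiplying by $\|\mathcal A(X)\|_2+\|X\|_F\le6$ yields
$$|\langle X,\mathcal D(X)\rangle|\le54\epsilon\qquad\text{for all }X\in\mathcal S_k .$$

*Step 5: polarization.* Let $X_1,X_2\in\mathcal S_{k_0}$. Then $X_\pm=(X_1\pm X_2)/2$ belong to $\mathcal S_{2k_0}\subset\mathcal S_k$, with factors $[T_1,T_2]/\sqrt2$ and $[E_1,\pm E_2]/\sqrt2$. Thus
$$\operatorname{Re}\langle X_1,\mathcal D(X_2)\rangle=\langle X_+,\mathcal D(X_+)\rangle-\langle X_-,\mathcal D(X_-)\rangle\le108\epsilon .$$
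As $\mathcal S_{k_0}$ is invariant under phases, the same bound holds for the modulus. It extends to convex hulls. Lemma 9 then gives (11), because $108C_1^2\epsilon=1/4$. ∎

### D. Proof of Th. 1

By Th. 8, the LIP holds with probability at least $1-2L^{-\omega}$. This event involves neither $H$ nor $e$. On it, Lemma 7 gives (9). ∎

## V. Proof of the remaining guarantees

### A. Proof of Corollary 2

Write $\mathcal A^*(e)=AG^*$, with $A=[B_1e_1,\dots,B_Le_L]$ and $G=[c_1,\dots,c_L]\in\mathbb C^{N\times L}$. Then $AA^*=\sum_le_le_l^*\otimes b_lb_l^*$. By (10) and Lemma 10 with $d=R\le S$, we have $\|A\|^2\le2\sigma^2$ with probability at least $1-L^{-\omega}$. In that case $\|A\|_F^2\le2\sigma^2RK$.

Conditionally on such an $e$, (G1) with $p=\lambda$ gives $\|AG^*\|\lesssim\sigma\sqrt{RK+N+\lambda}$ with probability at least $1-L^{-\omega}$. ∎

### B. Proof of Th. 3

We prove a weighted $\ell_1$ lower bound for $\mathcal A$, which takes the place of a dual certificate. The use of contraction together with the frame identity follows the $\ell_1$ embedding argument of Cohen and Peng [17].

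*Weights.* The symmetric matrix $\Pi=(|b_j^*b_l|^2)_{j,l}$ has row sums $\|b_j\|_2^2\le\beta$. Let $g_l=\|U^*b_l\|_2^2+1/L$, so that $g_l\le2\nu$ and $\sum_lg_l\le2S$. Define $a_l>0$ by $(a_l^2)_l=\sum_{i\ge0}(2\beta)^{-i}\Pi^ig$. Then
$$\|U^*b_l\|_2^2\le a_l^2\le4\nu,\qquad\sum_la_l^2\le4S,\qquad\sum_l|b_j^*b_l|^2a_l^2\le2\beta a_j^2.\tag{16}$$
Set $\|X\|_a=\sum_la_l\|X^*b_l\|_2$ and $X^\perp=X(I-VV^*)$.

*The lower bound.* Let $A=[a_1b_1,\dots,a_Lb_L]$ and $\Upsilon=AG^*$. Using $\sum_jb_jb_j^*=I$,
$$\Big|\sum_la_lb_l^*Xc_l\Big|=|\langle\Upsilon V,XV\rangle+\langle\Upsilon,X^\perp\rangle|\le\max_j\frac{\|b_j^*\Upsilon V\|_2}{a_j}\,\|X\|_a+\|\Upsilon\|\,\|X^\perp\|_* .$$
By (16), $\|b_j^*A\|_2^2\le2\beta a_j^2$, $\|A\|^2\le4\nu$ and $\|A\|_F^2\le4\beta S$. Apply (G1) with $p=\lambda$. The maximum over $j$ has $L^p$ norm $\lesssim\sqrt{\beta(S+\lambda)}$, and $\|\Upsilon\|$ has $L^p$ norm $\lesssim\sqrt{\beta S}+\sqrt{\nu(N+\lambda)}$. By (10), both are $\lesssim C_0^{-1/2}$.

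Now apply (G5) to the functions $a_l\operatorname{Re}(b_l^*Xc_l)$ on the set $\{\|X\|_a+\|X^\perp\|_*\le1\}$. Note that $\mathbb E|\operatorname{Re}(b_l^*Xc_l)|=\|X^*b_l\|_2/\sqrt\pi$. For large $C_0$, with probability at least $1-L^{-\omega}$, every $X$ satisfies
$$\sum_la_l|b_l^*Xc_l|\ge\frac{\|X\|_a}{\sqrt\pi}-\frac{\|X\|_a+\|X^\perp\|_*}{10}.\tag{17}$$

*The error outside the signal subspace.* Let $\Delta=\hat X-X_0$, so that $\|\mathcal A(\Delta)\|_2\le2\tau$. The nuclear norm dominates the sum of the nuclear norms of diagonal blocks. Hence
$$\|X_0\|_*\ge\|\hat X\|_*\ge\|X_0\|_*-\|U^*\Delta\|_*+\|(I-UU^*)\Delta^\perp\|_* .$$
It follows that
$$\|\Delta^\perp\|_*\le2\|U^*\Delta\|_*\le2\sum_l\|U^*b_lb_l^*\Delta\|_*\le2\|\Delta\|_a .$$
For $X=\Delta$, the right-hand side of (17) is therefore at least $\|\Delta\|_a/4$. By Cauchy–Schwarz and (16), the left-hand side is at most $4\sqrt S\tau$. Thus $\|\Delta^\perp\|_*\le32\sqrt S\tau$.

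*The total error.* Apply Lemma 10 with $v=\lambda$ to $V^*G$ and to $G$. This costs $2L^{-\omega}$ in probability. The first application gives
$$\|\Delta V\|_F\le2\|\mathcal A(\Delta VV^*)\|_2\le4\tau+2\|\mathcal A\|\,\|\Delta^\perp\|_* .$$
If $\beta N$ is below a small absolute constant, the second gives $\|\mathcal D\|\le3/4$, and so $\|\Delta\|_F\le4\tau$. Otherwise it gives $\|\mathcal A\|^2\lesssim\beta N$, and then $\|\Delta\|_F\le\|\Delta V\|_F+\|\Delta^\perp\|_*\lesssim\tau\sqrt{S\beta N}$. ∎

### C. Proof of Th. 4

Choose disjoint sets $I_1,\dots,I_K\subset[L]$ of size $n$. Let $b_l=\delta_i/\sqrt n$ for $l\in I_i$, where $\delta_i$ is a coordinate vector, and let $b_l=0$ for the remaining $l$. Then $\sum_lb_lb_l^*=I$, so this defines a matrix $B$ with $\mu^2=L/(Kn)$.

Choose $\lceil S/R\rceil$ disjoint subsets of $[K]$ of size $q$. Let $U$ consist of $S$ distinct columns of the form $\delta_r\otimes\mathbf 1_\Omega/\sqrt q$, where $r\in[R]$ and $\Omega$ is one of these subsets. These columns are orthonormal. The nonzero columns of $B_l^*U$ are orthogonal, so $\|B_l^*U\|^2\le1/(qn)$. This is half the bound in (5).

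*The first two terms.* Take $M=V$. By continuity, for small $t>0$ the matrices $(U\pm t\Theta)V^*$ lie in $\mathcal X_M$ whenever $\|\Theta\|_F=1$. Both are consistent with the data $\mathcal A(UV^*)$ at noise level $t\|\mathcal A(\Theta V^*)\|_2$, and their distance is $2t$. On the success event, therefore, $\|\mathcal A(\Theta V^*)\|_2\ge1/\kappa$. Taking $\Theta$ with one nonzero row gives
$$\frac1n\sum_{l\in I_i}|\theta^*V^*c_l|^2\ge\kappa^{-2}\quad\text{for all }i\in[K]\text{ and all unit }\theta\in\mathbb C^S.\tag{18}$$
This forces $n\ge S$.

For a fixed $\theta$, the summands in (18) are independent standard exponential variables. Each is below $\kappa^{-2}$ with probability at least $1/(2\kappa^2)$. Hence
$$\exp(-2p)\le1-p\le\big(1-(2\kappa^2)^{-n}\big)^K\le\exp\big(-K(2\kappa^2)^{-n}\big),$$
and so $n\ge\log(K/(2p))/\log(2\kappa^2)$. Since $L=K\mu^2n$, the first two bounds follow.

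*The third term.* Let $X_0=UM^*$ and $\tau=0$, where $M$ is standard Gaussian and independent of $C$. By Fubini's theorem, the estimator recovers $X_0$, and hence $M$, with probability at least $1/2$.

The data depend on $m_1$ only through $qn$ inner products $m_1^*c_l$. If $qn<N$, then given these, $C$ and $m_2,\dots,m_S$, the law of $m_1$ has no atoms. Recovery then has probability zero, a contradiction. Thus $qn\ge N$, which is the third bound. ∎

## VI. Conclusion

With a shared Gaussian code, the lifted matrix can be recovered with constant noise amplification under condition (8). The order of this condition is optimal in the worst case over kernel subspaces. The group size $R$ interpolates between separate and joint processing, and the cost of the signal dimension decreases as $1/R$.

The constant amplification and the gain in $R$ are proven for iteration (7), not for nuclear norm minimization. Whether the nuclear norm of the stacked matrix attains (8) for $R>1$ remains open here. So does the conjecture of [5] on factoring $X_0$ into the individual signals and kernels.

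## Appendix A: Gaussian estimates and covering numbers

The following facts can be found in [18], [19]. The complex versions follow by separating real and imaginary parts. Throughout, $\Gamma$ is standard Gaussian and $p\ge1$.

**(G1)** (Chevet's inequality with concentration.) If $A$ is fixed and $\Gamma$ has $d$ columns, then $(\mathbb E\|A\Gamma\|^p)^{1/p}\lesssim\|A\|_F+\|A\|\sqrt{d+p}$.

**(G2)** If $\Gamma\in\mathbb C^{d\times n}$, then $(\mathbb E\|\Gamma\Gamma^*/n-I\|^p)^{1/p}\lesssim\sqrt{(d+p)/n}+(d+p)/n$.

**(G3)** (Isoperimetry.) The Frobenius distance from $\Gamma$ to a closed set of Gaussian measure at least $1/2$ exceeds $r\ge0$ with probability at most $\frac12\exp(-r^2)$.

**(G4)** For $0<\epsilon\le1$, the unit ball of any norm on $\mathbb C^d$ contains an $\epsilon$-net of size at most $(3/\epsilon)^{2d}$.

**(G5)** (Symmetrization and contraction, [18, Lemma 6.3 and Th. 4.12].) Let $f_l$ be independent centered Gaussian real-linear functionals on a finite-dimensional space, and let $\mathcal B$ be bounded. The $L^p$ norm of $\sup_{\mathcal B}|\sum_l(|f_l|-\mathbb E|f_l|)|$ is at most four times that of $\sup_{\mathcal B}|\sum_lf_l|$.

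We also use two elementary bounds. A random variable exceeds three times its $L^p$ norm with probability at most $\exp(-p)$. The $L^p$ norm of a maximum of $n$ variables is at most $n^{1/p}$ times the largest of their $L^p$ norms.

## Appendix B: Proofs of the lemmas

### A. Proof of Lemma 9

Fix $P\in\mathcal P$ and $E$ with $\|E\|_F\le1$. Let $\Gamma\in\mathbb C^{RK\times k_0}$ be standard Gaussian, and set
$$T=P^{1/2}\Gamma/\sqrt{k_0},\qquad E'=E^*\Gamma/\sqrt{k_0}.$$
Then $\mathbb E[TE'^*]=P^{1/2}E$ and $\mathbb E\|E'\|_F^2\le1$.

Let $\theta=\max\{\|T\|,\max_l\|B_l^*T\|/\sqrt\nu\}$. Each of these $L+1$ quantities has the form $\|A\Gamma\|/\sqrt{k_0}$ with $\|A\|\le1$ and $\|A\|_F^2\le S$. For $A=B_l^*P^{1/2}/\sqrt\nu$, the last bound holds because $A$ has $R\le S$ rows. By (G1) with $p=2+\log(L+1)$, we get $\mathbb E\theta^2\lesssim1$.

Now $TE'^*\in\theta\|E'\|_F\,\mathcal S_{k_0}$, and $\mathbb E[\theta\|E'\|_F]\lesssim1$ by Cauchy–Schwarz. Taking expectations places $P^{1/2}E$ in a constant multiple of $\operatorname{conv}(\mathcal S_{k_0})$, which is compact and contains $0$. Adding $\Theta V^*\in\mathcal S_{k_0}$ increases the constant by at most one. ∎

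### B. Proof of Lemma 10

We compare moments with those of a Wishart matrix, following Haagerup and Thorbjørnsen [20]. Bound (20) below is of Buchholz type [21]. The proof that we include is the one in [11, Lemma A.1].

Let $\Pi_l=b_lb_l^*$. The matrix in (12) has the law of $Z=\sum_l\Pi_l\otimes(\xi_l\xi_l^*-I)$. Let $p$ be even, and expand $\operatorname{Tr}Z^p$. The complex Wick formula pairs the vector $\xi$ in factor $i$ with the vector $\xi^*$ in factor $\varphi(i)$, where $\varphi$ is a permutation of $[p]$. Centering removes exactly the permutations that have a fixed point. Thus
$$\mathbb E\operatorname{Tr}Z^p=\sum_\varphi w_d(\varphi)\operatorname{Tr}M_\varphi,\qquad M_\varphi=\sum_{l_i=l_{\varphi(i)}\ \forall i}\Pi_{l_1}\cdots\Pi_{l_p}.\tag{19}$$
Here $\varphi$ ranges over permutations without fixed points. The weight $w_d(\varphi)\ge0$ counts the compatible coordinate indices in $[d]^p$, and it does not depend on $L$ or on the $\Pi_l$.

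If $\varphi$ has $c(\varphi)$ cycles, then
$$\|M_\varphi\|\le\beta^{p-c(\varphi)}.\tag{20}$$
To see this, assign to each cycle a tensor factor $\mathbb C^L$ that stores its index, and read the product from right to left.

- At the first visit to a cycle, apply $\sum_l\Pi_l\otimes\delta_l$, which creates its factor.
- At each intermediate visit, apply $\sum_l\Pi_l\otimes\delta_l\delta_l^*$.
- At the last visit, apply $\sum_l\Pi_l\otimes\delta_l^*$, which removes the factor.

Each map acts as the identity on the factors of other cycles, and their composition is $M_\varphi$. The first and last maps have norm $\|\sum_l\Pi_l^2\|^{1/2}\le\sqrt\beta$, and the intermediate ones have norm at most $\beta$. A cycle of length $j$ thus contributes at most $\beta^{j-1}$, which proves (20).

Let $n=\lfloor1/\beta\rfloor$, so that $\beta\le1/n\le2\beta$. Formula (19) also applies with $n$ scalars equal to $1/n$ in place of the $\Pi_l$. In that case $M_\varphi=n^{c(\varphi)-p}$, and $Z$ becomes $Z'=\Gamma\Gamma^*/n-I$ with $\Gamma\in\mathbb C^{d\times n}$. Comparing term by term,
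$$\mathbb E\|Z\|^p\le\mathbb E\operatorname{Tr}Z^p\le K\,\mathbb E\operatorname{Tr}Z'^p\le Kd\,\mathbb E\|Z'\|^p .$$
Let $p$ be the smallest even integer with $p\ge\log(Kd)+v$. By Markov's inequality, $\|Z\|\le3(\mathbb E\|Z'\|^p)^{1/p}$ with probability at least $1-\exp(-v)$. Now apply (G2). ∎

### C. Proof of Lemma 11

Split the rows of a matrix in $\mathbb C^{(S+k)\times L}$ into blocks indexed by $-1,0,\dots,J$, of sizes $S,1,2,\dots,2^J$. Set $\mathcal E_J=\mathcal E$. Going backwards, let $\mathcal E_{j-1}$ consist of those values $x$ of blocks $-1,\dots,j-1$ whose section
$$\mathcal E_j(x)=\{x':(x,x')\in\mathcal E_j\}$$
has Gaussian measure at least $1/2$. These sets are closed, because by Fatou's lemma the measure of a section of a closed set is upper semicontinuous in $x$.

By Fubini's theorem, the complement of $\mathcal E_{j-1}$ has at most twice the measure of the complement of $\mathcal E_j$. Since $2^{J+1}=k+1$, we have $V^*G\in\mathcal E_{-1}$ with probability at least $1-L^{-\omega}$.

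On this event, set $\Xi_{-1}=V^*G$. For each prefix $(\pi_0,\dots,\pi_j)$, let $\Xi_j$ be a point of $\mathcal E_j(\Xi_{-1},\dots,\Xi_{j-1})$ nearest to $Q_j^*G$, with ties broken lexicographically. Put $D_j=Q_j^*G-\Xi_j$. By induction $(\Xi_{-1},\dots,\Xi_j)\in\mathcal E_j$. Hence every section used has measure at least $1/2$, and the final matrix $\Xi$ lies in $\mathcal E$.

Fix a prefix. The section used at step $j$ is determined by $[V,Q_0,\dots,Q_{j-1}]^*G$. By orthonormality, $Q_j^*G$ is standard Gaussian and independent of this matrix. Thus (G3) gives
$$\mathbb P\big(V^*G\in\mathcal E_{-1},\ \|D_j\|_F^2>2^j(2\alpha+\lambda)\big)\le\tfrac12\exp\big(-2^j(2\alpha+\lambda)\big).$$
There are at most $\exp(2^{j+1}\alpha)$ prefixes ending at step $j$. The union of these events over all prefixes therefore has probability at most
$$\tfrac12\sum_{j\ge0}\exp(-2^j\lambda)\le\exp(-\lambda)=L^{-\omega}.\qquad\blacksquare$$
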